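# The GCN Tangent Kernel Without a Spectral Gap: Stability for All Time at Nearly Optimal Width

Claude

*Autonomous unpublished manuscript*

The graph convolutional neural tangent kernel (GCNTK) predicts the output of a wide graph convolutional network (GCN) before training. Existing guarantees for the whole trajectory need a positive definite kernel and a width polynomial in the inverse of its smallest eigenvalue. Graph convolution, however, tends to make this eigenvalue tiny or zero. We remove the assumption for analytic activations. Let $R$ be the kernel norm of the initial residual. Once the width exceeds $1+R^2$ by a polylogarithmic factor, gradient descent converges to a global minimum, and the kernel keeps a small relative error in every direction for all time. The constants depend on the depth and the number of nodes but not on the spectrum. A lower bound shows that the threshold $R^2$ is optimal up to logarithms.

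## 1 Introduction

GCNs (Kipf & Welling, 2017) are a standard tool for semisupervised node classification. Zhou and Wang (2023) explain their predictions through the GCNTK $\Theta$. Their main results, theorems 2 and 3 of that article, assume that $\Theta$ is positive definite. For a large enough width $d$, the training error then decays geometrically and

$$\sup_t\|\Theta_t-\Theta_0\|=O(\lambda_{\min}^{-1}d^{-1/2}).\tag{1.1}$$

A closed formula for the contribution of each labeled node follows.

The weak point is $\lambda_{\min}$. The bound in equation 1.1 falls below $\lambda_{\min}$ only when $d\gtrsim\lambda_{\min}^{-4}$. With shared biases or none, two equal rows of the propagation matrix make $\Theta$ singular. Oversmoothing (Li, Han, & Wu, 2018) can make $\lambda_{\min}$ exponentially small in the depth.

We show that the width is governed instead by $R^2=\langle g_0,\Theta_{TT}^+g_0\rangle$, where $g_0$ is the initial residual on the training set $T$. Our contributions are the following:

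- *Convergence without a spectral assumption.* Width $\tilde O(1+R^2)$ gives convergence to a global minimum and a relative kernel change of $\tilde O((1+R^2)/d)$. Thus width $\tilde O(1+\lambda_{\min}^{-1})$ suffices for bounded labels. A width independent of the spectrum suffices for labels produced by a bounded teacher GCN.
- *A matching lower bound.* Below width $R^2$, the tangent features change by a constant relative amount, provided the hidden layers carry a fixed share of the kernel. This proviso holds on every graph for odd activations without biases.
- *Explanations at finite width.* The contribution formula holds with a pseudoinverse and an explicit error, simultaneously for all times and all training sets and labels that meet the width condition.

Two restrictions apply. The activation must be analytic, and the constants grow quickly with the number of nodes. Section 5.3 shows that neither restriction can simply be dropped.

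## 2 Related Work

**2.1 GCNs and Their Kernels.** Du, Hou, et al. (2019) introduced tangent kernels of graph networks. Ayday, Sabanayagam, and Ghoshdastidar (2026) review the node-level recursion that we use. Qin, Song, and Sun (2023) study its equivalence with training, and Cobanoglu (2023) notes that positive definiteness depends on the adjacency matrix.

**2.2 Explainability.** Most methods, such as GNNExplainer (Ying et al., 2019), examine a trained model. Zhou and Wang (2023) obtain an explanation beforehand at infinite width. We bound its error at finite width.

**2.3 Width and the Smallest Eigenvalue.** Following Jacot, Gabriel, and Hongler (2018), Lee et al. (2019) and Du, Lee, et al. (2019) prove convergence with width proportional to $\lambda_{\min}^{-4}$. The best exponent known to us for smooth activations is $\lambda_{\min}^{-2}$. It comes from keeping the drift of the Jacobian below $\lambda_{\min}^{1/2}$ (Oymak & Soltanolkotabi, 2020; see Liu, Zhu, & Belkin, 2020, for the Hessian bound in deep networks).

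Arora et al. (2019) identify the kernel norm of the labels as the distance traveled, but their width still depends on $\lambda_{\min}$. The rate $1/d$ for kernel movement is due to Dyer and Gur-Ari (2020) and Huang and Yau (2020). The gap-free results that we know concern bounded training horizons or additive kernel errors (Ji & Telgarsky, 2020; Boix-Adserà & Littwin, 2023; Zhou et al., 2026).

Several of our tools have precedents. Lemma 1 is a Bernstein-type inequality in the spirit of Roytwarf and Yomdin (1997), proved by the classical Rolle argument for Müntz systems (Borwein & Erdélyi, 1995). Nearly singular kernel matrices are studied by Barthelmé and Usevich (2021). Relative control of a Jacobian resembles range invariance in inverse problems (Kaltenbacher, Neubauer, & Scherzer, 2008). Our leave-one-out trajectories follow Ma, Wang, Chi, and Chen (2020), and lemma 3 is a diagonal dominance argument.

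## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The pseudoinverse of $M$ is $M^+$. For $M\succeq0$, put $\|v\|_M^2=\langle v,M^+v\rangle$.

The graph has $N$ nodes, a propagation matrix $A\in\mathbb R^{N\times N}$, and features $X^0=X\in\mathbb R^{N\times d_0}$. Let $L\ge1$, $d_1=\dots=d_L=d$, and $d_{L+1}=k$. The GCN is

$$H^l=AX^{l-1}W^l+B^l,\qquad X^l=\phi(H^l),\qquad f=H^{L+1},\tag{3.1}$$

$$W^l=\frac{\sigma_\omega}{\sqrt{d_{l-1}}}(\omega^l+\alpha_lU^l),\qquad B^l=Q(\beta^l+\alpha_l'V^l).\tag{3.2}$$

The entries of $\omega^l,\beta^l$ are independent standard gaussians. The trained vector $\theta=(U^l,V^l)_l$ starts at $\theta_0=0$. The fixed matrix $Q$ has at most $N$ columns. The choice $Q=\sigma_bI$ is the model of Zhou and Wang, $Q=\sigma_b\mathbf 1$ gives shared biases, and $Q=0$ gives none.

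The *NTK parameterization* is $\alpha_l=\alpha'_l=1$. The *standard parameterization* with step $\eta/d$ corresponds to step $\eta$ with $\alpha_l^2=d_{l-1}/(\sigma_\omega^2d)$ and $\alpha_l'^2=1/(\sigma_b^2d)$.

**Definition 1.** *The GCNTK at time $t$ is $\Theta_t=\nabla f(\theta_t)\nabla f(\theta_t)^\top$. Its deterministic counterpart $\Theta=\Theta^{L+1}$ acts on $\mathbb R^{N\times k}$ by left multiplication. With $G_l\sim\mathcal N(0,K^l)$, it is given by*

$$\begin{aligned}
\Phi^0&=\sigma_\omega^2AXX^\top A^\top/d_0,\qquad K^l=\Phi^{l-1}+QQ^\top,\\
\Phi^l&=\sigma_\omega^2A\,\mathbb E[\phi(G_l)\phi(G_l)^\top]A^\top,\qquad \Theta^1=\alpha_1^2\Phi^0+\alpha_1'^2QQ^\top,\\
\Theta^{l+1}&=\alpha_{l+1}^2\Phi^l+\alpha_{l+1}'^2QQ^\top+\sigma_\omega^2A\big(\mathbb E[\phi'(G_l)\phi'(G_l)^\top]\circ\Theta^l\big)A^\top.
\end{aligned}\tag{3.3}$$

Factor $\Theta=ZZ^\top$, where $Z$ has full column rank $r$. The *whitened Jacobian* is $J(\theta)=Z^+\nabla f(\theta)$.

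A subscript $T$ selects the training nodes. For labels $Y\in\mathbb R^{|T|\times k}$, gradient descent is

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L=\tfrac12\|f_T-Y\|^2.\tag{3.4}$$

Put $f_t=f(\theta_t)$ and $g_t=f_T(\theta_t)-Y$. We exclude the trivial case $\Theta_{TT}=0$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme *nonzero* eigenvalues of $\Theta_{TT}$, and let $\Pi$ project onto its range. Our central quantity is

$$R=\|g_0\|_{\Theta_{TT}}\le\lambda_{\min}^{-1/2}\|g_0\|.\tag{3.5}$$

## 4 Main Results

Fix $S\ge1$ and $\kappa\in(0,1]$. We use three assumptions.

1. The activation $\phi$ is real analytic on $\mathbb R$, and it and each of its derivatives grow at most polynomially.
2. The numbers $\|A\|_{op}$, $\|X\|_{op}/\sqrt{d_0}$, $\|Q\|_{op}$, $\sigma_\omega$, $\alpha_l$, $\alpha_l'$, and $1/\alpha_{L+1}$ lie in $[0,S]$.
3. The step size satisfies $0<\eta\lambda_{\max}\le2-\kappa$.

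Assumption 1 covers tanh, sigmoid, erf, softplus, GELU, SiLU, and polynomials. It excludes ReLU.

Constants $C,c,p>0$ depend only on $N,L,k,\phi,S,\kappa$. In particular, $A$, $X$, and $Q$ may vary with $d$ and degenerate arbitrarily fast. *Overwhelming probability* means probability at least $1-e^{-c\log^2d}$ for all $d\ge C$. One sufficiently large exponent $p$ serves in all four theorems.

### 4.1 Relative Convergence of GCNTK with Respect to Width

Small eigenvalues arise from cancellation in sums of ridge functions. The following lemma shows that the same cancellation occurs in their derivatives, at every point.

**Lemma 1.** *Under assumption 1, there are $C,m$, depending only on $N,S,\phi$, with the following property. Let $v_1,\dots,v_N$ be vectors of norm at most $S$ in dimension at most $N$. Let $\xi\in\mathbb R^N$ be arbitrary, and put $\psi(h)=\sum_i\xi_i\phi(v_i^\top h)$. For a standard gaussian vector $G$,*

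$$\|\nabla^j\psi(h)\|\le C(1+\|h\|)^m\,\big(\mathbb E\psi(G)^2\big)^{1/2}\qquad\text{for all }h\text{ and }0\le j\le3.\tag{4.1}$$

This lets us whiten every layer at no cost in the constants.

**Theorem 1.** *Under assumptions 1 and 2, $\nabla f(\theta)=ZJ(\theta)$ for every $\theta$. With overwhelming probability,*

$$\pm(\Theta_0-\Theta)\preceq\frac{\log^pd}{\sqrt d}\,\Theta.\tag{4.2}$$

*In the NTK parameterization, also $\big|R-\|Y\|_{\Theta_{TT}}\big|\le\log d$ for all $T$ and $Y$.*

Both proofs are in appendix A.

**Remark 1.** An additive bound says nothing about eigenvalues below its error. Equation 4.2 controls every eigenvalue at a width that does not depend on any of them.

### 4.2 The Behavior of GCNTK During Training

Let $\mathcal R(s)$ be the set of endpoints of all finite sequences

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+J(\theta_t)^\top u_t,\qquad\sum_t\|u_t\|\le s,\tag{4.3}$$

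with arbitrary controls $u_t\in\mathbb R^{r\times k}$.

**Lemma 2.** *Under assumptions 1 and 2, there is a constant $p_0$ such that, with overwhelming probability, for all $1\le s\le\sqrt d/\log^{p_0}d$ and $\theta,\theta'\in\mathcal R(s)$,*

$$\|J(\theta)-J(0)\|_{op}\le\frac{s\log^{p_0}d}{\sqrt d},\qquad
\|J(\theta')J(\theta)^\top-J(0)J(0)^\top\|_{op}\le\frac{s^2\log^{p_0}d}{d}.\tag{4.4}$$

Let $\mathcal D$ be the supremum of $\|J(\theta)-J(0)\|_{op}$ along the training path, with successive iterates joined by segments. It measures the relative change of the tangent features. Put

$$\varepsilon=\Big(\frac1{\sqrt d}+\frac{(1+R)^2}{d}\Big)\log^pd.$$

**Theorem 2.** *Under assumptions 1 and 2, the following holds with overwhelming probability, simultaneously for all $T,Y,\eta$ that satisfy assumption 3 and*

$$d\ge(1+R)^2\log^{3p}d.\tag{4.5}$$

*Gradient descent converges to a global minimizer $\theta_\infty$ of $\mathcal L$. For all $t\ge0$,*

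$$\|\Pi g_t\|\le\varrho^t\|\Pi g_0\|,\qquad\varrho=\max\{1-(1-\varepsilon)\eta\lambda_{\min},\ (1+\varepsilon)\eta\lambda_{\max}-1\}<1,\tag{4.6}$$

$$\pm(\Theta_t-\Theta_0)\preceq\frac{(1+R)^2\log^pd}{d}\,\Theta,\qquad \mathcal D\le\frac{(1+R)\log^pd}{\sqrt d}.\tag{4.7}$$

*Moreover,*

$$R/2\le\|\theta_\infty-\theta_0\|\le\sum_t\|\theta_{t+1}-\theta_t\|\le CR.\tag{4.8}$$

*The same holds for the gradient flow $\dot\theta=-\nabla\mathcal L$, with $e^{-(1-\varepsilon)\lambda_{\min}t}$ in place of $\varrho^t$ and the path length in place of the sum.*

**Corollary 1.** *In the NTK parameterization, condition 4.5 holds with overwhelming probability in either of the following cases.*

*(a) $\|Y\|\le S$ and $d\ge C(1+\lambda_{\min}^{-1})\log^C(3+\lambda_{\min}^{-1})$.*

*(b) $d\ge C$, and $Y$ is the output on $T$ of a network of the form 3.1, of any width, whose matrices $\omega^l+U^l$ and $\beta^l+V^l$ have norm at most $S$.*

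**Remark 2.** Compared with theorems 2 and 3 of Zhou and Wang (2023), the kernel may be singular, and the worst-case width drops from $\lambda_{\min}^{-4}$ to $\lambda_{\min}^{-1}$. The additive error $\lambda_{\min}^{-1}d^{-1/2}$ becomes a relative error of at most $\tilde O(\lambda_{\min}^{-1}d^{-1})$. In case (b), training may take arbitrarily long, yet one width works for every weighted graph on $N$ nodes that satisfies assumption 2.

For the converse, let $\xi\in\mathbb R^{N\times k}$ equal $\Theta_{TT}^+g_0$ on $T$ and zero elsewhere. In the NTK parameterization with $R>0$, the share of the hidden layers in this direction is

$$\gamma=1-\frac{\langle\xi,K^{L+1}\xi\rangle}{\langle\xi,\Theta\xi\rangle}\in[0,1].$$

**Theorem 3.** *Take the NTK parameterization and assumptions 1 to 3, without condition 4.5. With overwhelming probability, every run of gradient descent with $R>0$ and $\gamma\ge d^{-1/2}\log^pd$ satisfies*

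$$\mathcal D\ge c\gamma\min\{1,R/\sqrt d\}.\tag{4.9}$$

*If $\phi$ is odd and $Q=0$, then always $\gamma\ge L/(L+1)$.*

**Remark 3.** For $R\ge1$ and $\gamma$ bounded below, equations 4.7 and 4.9 match up to logarithms. The tangent features therefore freeze at width $R^2$ on each individual graph and labeling. The proofs are in appendix B.

### 4.3 GCN Explanation at Finite Width

Define the contribution matrix and the kernel prediction on all nodes by

$$\mathcal M=\Theta_{:,T}\Theta_{TT}^+,\qquad f_t^{\rm ker}=f_0-\mathcal M\big(I-(I-\eta\Theta_{TT})^t\big)g_0.\tag{4.10}$$

For gradient flow, replace $(I-\eta\Theta_{TT})^t$ by $e^{-t\Theta_{TT}}$.

**Theorem 4.** *On the event of theorem 2 and under its conditions,*

$$\sup_{t\ge0}\big(\|f_t-f_t^{\rm ker}\|+\|f_t-f_t^{\rm ker}\|_\Theta\big)\le C\varepsilon R.\tag{4.11}$$

Since $\|f^{\rm ker}_\infty-f_0\|_\Theta=R$, the relative error is $C\varepsilon$. The absolute error is small once $d$ exceeds $(1+R)^3$ by a polylogarithmic factor. The event does not depend on $T$ or $Y$, so the bound also covers retraining after labels are removed or changed.

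## 5 Examples

All examples use the NTK parameterization with $k=1$, $Q=0$, and $\sigma_\omega=1$.

**5.1 An Oversmoothed Pair.** Take two labeled nodes, $X=I$, $\phi=\tanh$, and, for small $\tau>0$,

$$A=\frac12\begin{pmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{pmatrix}.$$

By symmetry, $\Theta$ has eigenvectors $e_\pm=(1,\pm1)^\top$. For centered gaussians of bounded variance, $\mathbb E(\tanh h_1-\tanh h_2)^2\asymp\mathbb E(h_1-h_2)^2$. Each layer therefore multiplies $e_-^\top K^le_-$ by a factor of order $\tau^2$. Since $K^{L+1}\preceq\Theta\preceq CK^{L+1}$ (section A.2), we have $\lambda_{\max}\asymp1$ and $\lambda_{\min}\asymp\tau^{2(L+1)}$.

A width proportional to $\lambda_{\min}^{-2}$ is then $\tau^{-4(L+1)}$, whatever the labels. For equal labels $Y=e_+$, theorem 2 needs only a width independent of $\tau$. For opposite labels $Y=e_-$, theorems 2 and 3 place the threshold at $\tau^{-2(L+1)}$, up to logarithms.

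**5.2 Linear GCNs.** For $\phi(x)=x$, the kernel itself must move below the threshold, on every graph. Put $\tilde X=A^{L+1}X/\sqrt{d_0}$ and $w^l=(\omega^l+U^l)/\sqrt d$. Then $f=\sqrt d\,\tilde Xw^1\cdots w^{L+1}$ and $\Theta=(L+1)\tilde X\tilde X^\top$.

Let $\rho=\|Y\|_{\Theta_{TT}}>0$, and extend $\xi=\Theta_{TT}^+Y$ by zero. At any global minimizer, $\xi^\top f=\xi^\top\Theta\xi=\rho^2$. Set $b_l=\xi^\top\tilde Xw^1\cdots w^l$ and $c_l=w^{l+1}\cdots w^{L+1}$, with $c_{L+1}=1$. Then $\|b_0\|^2=\rho^2/(L+1)$, and $\|b_l\|\|c_l\|\ge\rho^2/\sqrt d$ for $1\le l\le L$. The arithmetic-geometric mean inequality gives

$$\|\nabla f^\top\xi\|^2=\sum_{l=1}^{L+1}\|b_{l-1}\|^2\|c_l\|^2\ge\Big(\frac{(L+1)\rho^2}{d}\Big)^{L/(L+1)}\xi^\top\Theta\xi.$$

For $d\le\rho^2$, the factor is at least $\sqrt2$.

**5.3 The Two Restrictions.** Analyticity cannot be replaced by smoothness. Let $\phi\not\equiv0$ be smooth with bounded derivatives and vanish on $[-1,1]$. Take $N=L=1$, $A=1$, $X=\tau$, and $Y=\Theta^{1/2}>0$. For any fixed $d$, all neurons start in $(-1,1)$ with probability tending to one as $\tau\to0$. Then $R=1$, but training never moves.

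The width in theorem 1 cannot be polynomial in $N$. Take $\phi=\tanh$, $L=1$, $A=I$, and $X=\tau(1,\dots,N)^\top$. Solving a Vandermonde system gives $\xi(\tau)$ such that $\sum_i\xi_i\tanh(\tau ih)\to h^{2N-1}$ as $\tau\to0$, locally uniformly together with its derivative. By Fatou's lemma,

$$\liminf_{\tau\to0}\xi^\top\Theta\xi\ge\mathbb EG^{4N-2}\ge(2N-1)!.$$

With probability at least $1-4/d$, all initial weights are at most $2\sqrt{\log d}$ in absolute value. In that case $\lim_{\tau\to0}\xi^\top\Theta_0\xi\le4N^2(4\log d)^{2N-1}$. Hence, for large $N$, the bound $\Theta_0\succeq\Theta/2$ requires $\log d$ to be at least a fixed multiple of $N$.

## 6 Conclusion

For analytic activations and a given number of nodes, the width at which a GCN follows its tangent kernel is set by the kernel norm of the residual. The smallest eigenvalue matters for the width only through that norm. We have not optimized the logarithmic factors. For large graphs with well-conditioned kernels, earlier bounds that are polynomial in $N$ remain preferable.

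## Appendix A: Whitening and the GCNTK at Initialization

The symbol $P$ denotes a constant power of $\log d$ that may change from line to line. Overwhelming probability is preserved under polynomially many intersections, and we take these without comment. Besides Hoeffding's inequality, we use four standard gaussian facts (Janson, 1997; Boucheron, Lugosi, & Massart, 2013; Vershynin, 2018).

- **(F1)** A standard gaussian matrix with both dimensions at most $d$ has operator norm at most $3\sqrt d$ with probability at least $1-2e^{-d/2}$.
- **(F2)** A polynomial of degree at most three in gaussian variables deviates from its mean by more than $t$ standard deviations with probability at most $Ce^{-ct^{2/3}}$.
- **(F3)** Poincaré's inequality: $\operatorname{Var}\varphi(G)\le\mathbb E\|\nabla\varphi(G)\|^2$.
- **(F4)** Dudley's inequality: if $0\in\mathcal Y\subset\mathbb R^d$ has covering numbers $\mathcal N(\epsilon)$, then with probability at least $1-2e^{-t^2}$,
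$$\sup_{y\in\mathcal Y}|y^\top G|\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+Ct\operatorname{diam}\mathcal Y.$$

### A.1 Proof of Lemma 1

*Step 1: Interpolation.* Fix integers $1\le j_1<\dots<j_N$ and $N$ distinct points of $(0,b]$. Suppose that $\pi(s)=\sum_ac_as^{j_a}$ agrees with a smooth function $g$ at these points. Let

$$\mathcal E_a=\prod_{a'\ne a}\Big(s\frac{d}{ds}-j_{a'}\Big).$$

Since $(s\frac d{ds}-j)y=s^{j+1}(s^{-j}y)'$, Rolle's theorem shows that each factor loses at most one zero in $(0,b]$. Thus $\mathcal E_a(g-\pi)$ has a zero there. As $\mathcal E_a\pi=c_as^{j_a}\prod_{a'\neq a}(j_a-j_{a'})$, we get

$$|c_a|\le\sup_{0<s\le b}s^{-j_a}|\mathcal E_ag(s)|.\tag{A.1}$$

Taking $g=0$ shows that the interpolation problem is injective, so $\pi$ always exists.

*Step 2: Finitely many Taylor terms control $\psi$.* Let $\phi_j$ be the Taylor coefficients of $\phi$ at zero. The Taylor term of $\psi$ of degree $j$ is

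$$\psi_j(h)=\phi_j\sum_i\xi_i(v_i^\top h)^j.$$

Let $\chi$ be the even or the odd part of $\phi-\phi(0)$, and let $\mathcal J$ be the set of exponents in its Taylor series. If $\mathcal J$ is finite, analyticity makes $\chi$ a polynomial, and $\sum_i\xi_i\chi(v_i^\top h)=\sum_{j\in\mathcal J}\psi_j(h)$.

Otherwise, let $j_1<\dots<j_N$ be the smallest elements of $\mathcal J$. Given $h$, put $b=1+S\|h\|$. Choose $N$ distinct points of $(0,b]$ that include all nonzero values $|v_i^\top h|$. Apply step 1 to $g=\chi$ or to $g(s)=s^j$ with $j\in\mathcal J$. The functions $g$ and $\pi$ have the same parity and vanish at zero, so they agree at every $v_i^\top h$. Hence

$$\sum_i\xi_ig(v_i^\top h)=\sum_{a=1}^Nc_a\,\psi_{j_a}(h)/\phi_{j_a}.$$

The operator $\mathcal E_a$ annihilates every Taylor term of $g$ of degree below $j_a$. Therefore $s^{-j_a}\mathcal E_ag$ is a fixed function that is bounded near zero and grows polynomially. By equation A.1, $|c_a|$ is bounded by a fixed polynomial in $b$.

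Let $n$ bound the exponents $j_a$ and the elements of any finite $\mathcal J$, for both parities. Put $|\psi|_*=\max_{j\le n}\sup_{\|h\|\le1}|\psi_j(h)|$. We have shown that

$$|\psi(h)|\le C(1+\|h\|)^m|\psi|_*,\qquad\sup_{\|h\|\le1}|\psi_j(h)|\le C_j|\psi|_*\quad\text{for every }j.\tag{A.2}$$

*Step 3: Derivatives.* A partial derivative $\partial^\nu\psi$ is a sum of the same form with activation $\phi^{(|\nu|)}$. Its Taylor terms are the polynomials $\partial^\nu\psi_j$. By the second bound in equation A.2 and equivalence of norms on polynomials of a given degree, each is $O(|\psi|_*)$ on the unit ball. The first bound, applied with $\phi^{(|\nu|)}$, gives

$$|\partial^\nu\psi(h)|\le C_\nu(1+\|h\|)^{m_\nu}|\psi|_*\quad\text{for every }\nu.\tag{A.3}$$

*Step 4: The gaussian norm.* For $\|h\|\le1$ and $0<\tau\le1$, equation A.3 with $|\nu|=n+1$ gives

$$\psi(\tau h)=\sum_{j\le n}\tau^j\psi_j(h)+O(\tau^{n+1}|\psi|_*).$$

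By equivalence of norms, the polynomial has $L^2$ norm at least $c\tau^n|\psi|_*$ on the unit ball. Fixing a small constant $\tau$ yields $\mathbb E\psi(G)^2\ge c|\psi|_*^2$. Together with equation A.3, this proves the lemma. □

### A.2 The Whitened Network

For $l\le L$, factor $K^l=Z_lZ_l^\top$ with $Z_l$ of full column rank, possibly zero. Put $Z_{L+1}=Z$. By assumptions 1 and 2, all these matrices have norm at most $C$. Define

$$\Psi_l(h)=\sigma_\omega Z_{l+1}^+A\phi(Z_lh),\qquad q_l=Z_l^+Q,\qquad x^0=\sigma_\omega\sqrt{d/d_0}\,Z_1^+AX.$$

If $\xi^\top Z_{l+1}=0$, then $\xi^\top\Phi^l\xi=0$. The continuous function $\sigma_\omega\xi^\top A\phi(Z_lh)$ then vanishes for every $h$. Consequently,

$$\sigma_\omega A\phi(Z_lh)=Z_{l+1}\Psi_l(h)\quad\text{for all }h.\tag{A.4}$$

Equation 3.3 also gives $Q=Z_lq_l$ with $\|q_l\|_{op}\le1$ for $l\le L$. For the last layer, $\alpha'_{L+1}Q=\alpha'_{L+1}Zq_{L+1}$ with $\|\alpha'_{L+1}q_{L+1}\|_{op}\le1$. Furthermore,

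$$\begin{gathered}
d^{-1}x^0x^{0\top}+q_1q_1^\top=I,\qquad\mathbb E\Psi_L(G)\Psi_L(G)^\top\preceq S^2I,\\
\mathbb E\Psi_l(G)\Psi_l(G)^\top+q_{l+1}q_{l+1}^\top=I\quad(l<L).
\end{gathered}\tag{A.5}$$

Each coordinate of $\Psi_l$ has the form treated in lemma 1. Hence, however large $Z_{l+1}^+$ is,

$$\|\nabla^j\Psi_l(h)\|\le C(1+\|h\|)^m,\qquad0\le j\le3.\tag{A.6}$$

Put $w^l=(\omega^l+\alpha_lU^l)/\sqrt d$. With a subscript $i$ denoting a column, define

$$h^l=x^{l-1}w^l+q_l(\beta^l+\alpha_l'V^l),\qquad x_i^l=\Psi_l(h_i^l),\qquad F=h^{L+1}.\tag{A.7}$$

By equation A.4 and induction, $H^l=Z_lh^l$ for $l\le L$, and

$$f(\theta)-f(0)=Z\big(F(\theta)-F(0)\big)\quad\text{for every }\theta.\tag{A.8}$$

Thus $J=\nabla F$ and $\nabla f=ZJ$. In the NTK parameterization, $f=ZF$.

Differentiating equation A.4 and using induction in equation 3.3 gives $\Theta^l=Z_l\hat\Theta^lZ_l^\top$, where

$$\begin{aligned}
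\hat\Theta^1&=\alpha_1^2d^{-1}x^0x^{0\top}+\alpha_1'^2q_1q_1^\top,\\
\hat\Theta^{l+1}&=\alpha_{l+1}^2\mathbb E\Psi_l\Psi_l^\top+\alpha_{l+1}'^2q_{l+1}q_{l+1}^\top+\mathbb E\Psi_l'\hat\Theta^l\Psi_l'^\top.
\end{aligned}\tag{A.9}$$

Here $\|\hat\Theta^l\|\le C$ by equation A.6, and $\hat\Theta^{L+1}=I$ by the choice of $Z$. Applying the bound to a network with one more layer shows that $\Theta\preceq CK^{L+1}$.

### A.3 Proof of Theorem 1

We work at $\theta=0$. By (F1), $\|w^l\|_{op}\le3$ for $l\ge2$.

Given the lower layers, the columns $h_i^l$ are independent centered gaussians with covariance $\Sigma_l=d^{-1}x^{l-1}(x^{l-1})^\top+q_lq_l^\top$. Let $l\le L$ and suppose $\Sigma_l=I+O(P/\sqrt d)$, as holds for $l=1$. Write $h_i^l=\Sigma_l^{1/2}G_i$ with standard gaussians $G_i$. With overwhelming probability, all $\|G_i\|\le\frac14\log d$, so $h_i^l=G_i+O(P/\sqrt d)$.

Let $\varphi$ be a product of two entries of $\Psi_l$ or $\Psi_l'$. Equation A.6 and Hoeffding's inequality, applied after truncating $G_i$ at the same level, give

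$$\|h^l\|_\infty\le\tfrac12\log d,\qquad\frac1d\sum_i\varphi(h_i^l)=\mathbb E\varphi(G)+O(P/\sqrt d).\tag{A.10}$$

Equation A.5 carries the hypothesis to the next hidden layer. Hence equation A.10 holds for all $l\le L$. The chain rule then gives $\|\nabla_\theta x^l\|_{op}\le P$.

Let $\mathcal T^l_{ij}=\nabla_\theta h_i^l(\nabla_\theta h_j^l)^\top$. Then $\mathcal T^1_{ij}=1_{i=j}\hat\Theta^1$ and

$$\begin{aligned}
\mathcal T^{l+1}_{jj'}={}&1_{j=j'}\big(\alpha_{l+1}^2d^{-1}x^lx^{l\top}+\alpha_{l+1}'^2q_{l+1}q_{l+1}^\top\big)\\
&+\frac1d\sum_{i,i'}\omega^{l+1}_{ij}\omega^{l+1}_{i'j'}\Psi_l'(h_i^l)\mathcal T^l_{ii'}\Psi_l'(h_{i'}^l)^\top.
\end{aligned}$$

Condition on the first $l$ layers. Each entry of the last term is a gaussian quadratic form whose $d\times d$ coefficient matrix has operator norm at most $P/d$. Its standard deviation is therefore at most $P/\sqrt d$. By (F2), the term equals

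$$1_{j=j'}\,\frac1d\sum_i\Psi_l'(h_i^l)\mathcal T^l_{ii}\Psi_l'(h_i^l)^\top+O(P/\sqrt d).$$

Equations A.9 and A.10 now give $\mathcal T^l_{ij}=1_{i=j}\hat\Theta^l+O(P/\sqrt d)$ by induction. At the output layer,

$$\|J(0)J(0)^\top-I\|_{op}\le P/\sqrt d.\tag{A.11}$$

Multiplying by $Z$ and $Z^\top$ proves equation 4.2.

In the NTK parameterization, the columns of $F(0)$ are conditionally gaussian with covariance at most $2I$. So $\|F(0)\|\le\log d$ with overwhelming probability. Since $\|v\|_{\Theta_{TT}}=\|Z_T^+v\|$, where $Z_T$ consists of the training rows of $Z$, we get $\|f_T(0)\|_{\Theta_{TT}}\le\|F(0)\|$. The triangle inequality finishes the proof. □

## Appendix B: Stability of GCNTK and Convergence of Training

### B.1 Proof of Lemma 2

The maps $\Psi_l$ need not be uniformly Lipschitz, so we must show that no single neuron moves far.

For a standard basis matrix $\zeta\in\mathbb R^{r\times k}$, the backward pass is

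$$\delta^{L+1}=\sqrt d\,\zeta,\qquad a^l=\delta^{l+1}(w^{l+1})^\top,\qquad\delta_i^l=\Psi_l'(h_i^l)^\top a_i^l.\tag{B.1}$$

The $U^l$ and $V^l$ blocks of $J^\top\zeta$ are

$$\alpha_ld^{-1}(x^{l-1})^\top\delta^l\qquad\text{and}\qquad\alpha_l'd^{-1/2}q_l^\top\delta^l.\tag{B.2}$$

We call $h^l,x^l,a^l,\delta^l$, for $1\le l\le L$, the *fields*. It suffices to treat one value of $s$ and then take a union over powers of two. The exponents in $P$ will not depend on $p_0$. Choosing $p_0$ last, we may assume $Ps\le\sqrt d$ throughout.

*Step 1: A clipped system.* In equations A.7 and B.1, clip each coordinate of the arguments of $\Psi_l$ and $\Psi_l'$ to $[-\log d,\log d]$. In the formula for $\delta^l_i$, also clip each coordinate of $a_i^l$ to $[-\ell_l,\ell_l]$. The levels $\ell_l$ are powers of $\log d$ specified in step 4. Equation B.2 then defines a matrix $\tilde J$, row by row. Until the end of step 4, all fields belong to this system.

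The columns of the fields $x^l$ and $\delta^l$ have norm at most $P$. Assume $\|\omega^l\|_{op}\le3\sqrt d$ for $l\ge2$, as (F1) allows. On the ball $\|\theta\|\le\sqrt d$, induction through the two passes gives, for every field $y$,

$$\begin{gathered}
\|y(\theta)-y(\theta')\|\le P\|\theta-\theta'\|,\\
\|\tilde J(\theta)\|\le P,\qquad\|\tilde J(\theta)-\tilde J(\theta')\|\le\frac P{\sqrt d}\|\theta-\theta'\|.
\end{gathered}\tag{B.3}$$

Let $\theta(u)$ be the endpoint of equation 4.3 with $\tilde J$ in place of $J$. Then $\|\theta(u)\|\le Ps$, so the sequence stays in the ball. By equation B.2, the following parts of $\theta(u)$ have norm at most $Ps/\sqrt d$: each column of $U^l$ and $V^l$ for $l\le L$, and each row of $U^l$ for $l\ge2$.

*Step 2: Deleting a row or column.* Let $v\in\mathbb R^d$ be a row or column of some $\omega^l$ with $2\le l\le L$. A subscript $-$ denotes the system in which $v$ is replaced by zero. This system is independent of $v$ and also satisfies equation B.3.

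Compare the two systems at the same $\theta$.

- Deleting column $i$ directly alters $h^l$ only in column $i$, where $x_i^l$ and $\delta_i^l$ are bounded by $P$. It also removes from $a^{l-1}$ the term $\delta_i^lv^\top/\sqrt d$, of norm at most $P$.
- Deleting row $i$ removes from $h^l$ the term $x_i^{l-1}v^\top/\sqrt d$, of norm at most $P$. It directly alters $a^{l-1}$ only in column $i$, where $\delta_i^{l-1}$ is bounded by $P$.

All other changes propagate through $P$-Lipschitz maps. Thus every $x^j$ and $\delta^j$ changes by at most $P$, and $\|\tilde J-\tilde J_-\|\le P/\sqrt d$. The discrete Gronwall inequality gives

$$\|\theta(u)-\theta_-(u)\|\le Ps/\sqrt d\quad\text{for all controls }u.\tag{B.4}$$

*Step 3: A bound uniform in the control.* Fix an integer $n\ge1$. Group the steps of $u$ into at most $n+1$ consecutive blocks according to the value of $\lfloor(n/s)\sum_{i<t}\|u_i\|\rfloor$. Within a block, the points at which $\tilde J_-$ is evaluated are within $Ps/n$ of the first one.

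Replace each block by a single step. Its control is the sum over the block, rounded toward zero to a grid of mesh $s/n^2$. The new control is admissible. By equation B.3 and Gronwall's inequality, the endpoint moves by at most

$$\frac{P}{\sqrt d}\cdot\frac{Ps}{n}\cdot s+(n+1)\frac{Ps}{n^2}\le\frac{Ps}{n}.$$

There are at most $(2n^2+1)^{rk(n+1)}$ rounded controls. For any field $y$, the set of matrices $y_-(\theta_-(u))-y_-(0)$ therefore has diameter at most $Ps$ and log covering number at most $Cn\log(n+1)$ at scale $Ps/n$. Its entropy integral is at most $Ps$.

These bounds use only the operator norm bounds for the deleted system, which do not involve $v$. Conditioning on that system and applying (F4) to each row gives, with overwhelming probability,

$$\sup_u\big\|[y_-(\theta_-(u))-y_-(0)]\,v\big\|\le Ps.\tag{B.5}$$

*Step 4: The clipping is never active.* Let $v$ be column $i$ of $\omega^l$, with $l\le L$. The column bounds of step 1 give

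$$h_i^l(\theta(u))-h_i^l(0)=d^{-1/2}\big[x^{l-1}(\theta(u))-x^{l-1}(0)\big]v+O(Ps/\sqrt d).$$

The bracket vanishes for $l=1$. For $l\ge2$, the functions $x^{l-1}$ and $x_-^{l-1}$ coincide. Equations B.3 to B.5 then give

$$\|h^l(\theta(u))-h^l(0)\|_\infty\le Ps/\sqrt d.\tag{B.6}$$

By equation A.10, the forward clipping is inactive.

Now let $v$ be row $i$ of $\omega^{l+1}$. The row bounds of step 1 give

$$a_i^l(\theta(u))=d^{-1/2}\delta^{l+1}(\theta(u))v+O(Ps/\sqrt d).$$

For $l=L$, the first term is $\zeta v$, of norm at most $\log d$ with overwhelming probability. For $l<L$, write $\delta=\delta^{l+1}$ and decompose

$$\begin{aligned}
\delta(\theta(u))={}&\delta_-(0)+[\delta(\theta(u))-\delta_-(\theta(u))]\\
&+[\delta_-(\theta(u))-\delta_-(\theta_-(u))]+[\delta_-(\theta_-(u))-\delta_-(0)].
\end{aligned}$$

Multiply by $v/\sqrt d$. The last two terms contribute at most $Ps/\sqrt d$, by equations B.3 to B.5. The first is conditionally gaussian with standard deviation at most $\|\delta_-(0)\|/\sqrt d$. The second is bounded by the comparison in step 2.

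As a function of $\theta$, $\delta^{l+1}$ involves only the levels $\ell_{l+1},\dots,\ell_L$. The first two contributions are therefore at most a power of $\log d$ that does not depend on $\ell_1,\dots,\ell_l$. We can thus fix $\ell_L,\ell_{L-1},\dots,\ell_1$, in that order, so that $\|a^l(\theta(u))\|_\infty<\ell_l$ for all $u$.

Hence $\tilde J=J$ at every $\theta(u)$ and near zero. By induction on the number of steps, the points $\theta(u)$ are exactly $\mathcal R(s)$. The first bound in equation 4.4 follows from equation B.3.

*Step 5: Expansion of the Jacobian.* Let $\theta\in\mathcal R(s)$, and write $\Delta y=y(\theta)-y(0)$, so that $\|\Delta y\|\le Ps$. Linearize each operation in equations A.7 and B.1 at zero. A matrix product leaves a remainder of at most $\|\Delta y\|\|\Delta w^l\|\le Ps^2/\sqrt d$. By equations A.6 and B.6, a columnwise operation leaves at most

$$P\|\Delta h^l\|_\infty\big(\|\Delta h^l\|+\|\Delta a^l\|\big)\le Ps^2/\sqrt d.$$

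The linearized operations have norm at most $P$. Every field thus differs from its first-order expansion by at most $Ps^2/\sqrt d$. Equation B.2 gives

$$J(\theta)=J(0)+DJ(0)[\theta]+O(Ps^2/d).$$

By equation B.3, $\|DJ(0)\|_{op}\le P/\sqrt d$ and $\theta=J(0)^\top\bar u+O(Ps^2/\sqrt d)$, where $\bar u=\sum_tu_t$. Therefore

$$J(\theta)=J(0)+DJ(0)[J(0)^\top\bar u]+O(Ps^2/d).$$

Since $\|\bar u\|\le s\le s^2$, the second bound in equation 4.4 will follow from

$$\big|\nabla^2\langle\zeta,F\rangle(0)[e,e']\big|\le P/d,\qquad e=J(0)^\top\zeta',\quad e'=J(0)^\top\zeta'',\tag{B.7}$$

for all basis matrices $\zeta,\zeta',\zeta''$.

*Step 6: Proof of equation B.7.* Let a dot denote a directional derivative at zero, and let $e^l$ be the $U^l$ block of $e$. The chain rule expresses the Hessian in equation B.7 as

$$\begin{aligned}
&\frac1{\sqrt d}\sum_{l=1}^L\sum_i\big\langle a_i^l,\Psi_l''(h_i^l)[\dot h_i^l[e],\dot h_i^l[e']]\big\rangle\\
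&\qquad+\frac1d\sum_{l=2}^{L+1}\alpha_l\big\langle\delta^l,\dot x^{l-1}[e]\,e'^l+\dot x^{l-1}[e']\,e^l\big\rangle.
\end{aligned}\tag{B.8}$$

Condition on the hidden layers, and put $\omega=\omega^{L+1}$. For $l\le L$, the matrices $a^l$, $\delta^l$, $\sqrt d\,\dot h^l[e]$, and $\sqrt d\,\dot x^l[e]$ are linear functions of $\omega$ with operator norm at most $P$. This follows from equations A.7, B.1, and B.2, and holds equally for $e'$.

The first line of equation B.8 is thus a sum of boundedly many terms

$$d^{-3/2}\sum_{i=1}^dc_i(A_1\omega)_i(A_2\omega)_i(A_3\omega)_i,\qquad|c_i|,\ \|A_j\|_{op}\le P.$$

Each has mean zero. Its gradient is $d^{-3/2}A_1^\top(c\circ A_2\omega\circ A_3\omega)$ plus two similar terms, so it has mean square norm at most $P/d^2$. By (F3) and (F2), each term is at most $P/d$ with overwhelming probability.

In the second line, substitute equation B.2 for $e'^l$. The first summand becomes

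$$\alpha_l^2d^{-1}\operatorname{tr}\Big[\big(\dot x^{l-1}[e](x^{l-1})^\top\big)\big(d^{-1}\delta^l_{\zeta''}(\delta^l_\zeta)^\top\big)\Big],$$

where the subscript indicates the basis matrix used in the backward pass. The first factor has bounded dimensions and centered gaussian entries with standard deviation at most $P$. The second has norm at most $P$. So this term is at most $P/d$ with overwhelming probability, and the other summand is symmetric. □

### B.2 Proofs of Theorems 2 and 4 and Corollary 1

The next lemma bounds the length of a trajectory without any condition number.

**Lemma 3.** *Let $\Lambda\succeq0$ be an $r\times r$ matrix with extreme nonzero eigenvalues $\lambda_{\min},\lambda_{\max}$, and let assumption 3 hold. Let $z_t\in\mathbb R^{r\times k}$ and $u_t=-\eta\Lambda z_t$. Suppose that for $t<t_1$,*

$$z_{t+1}=z_t+(I+E_t)u_t,\qquad\|E_t\|_{op}\le\varepsilon\le\frac{\kappa}{4\sqrt{Nk}}.\tag{B.9}$$

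*Put $C_0=4\sqrt{Nk}/\kappa$. Then for $t\le t_1$,*

$$\begin{gathered}
\sum_{i\le t}\|u_i\|\le C_0\|z_0\|,\qquad\|z_t-(I-\eta\Lambda)^tz_0\|\le C_0\varepsilon\|z_0\|,\\
\|\Lambda^{1/2}z_t\|\le\varrho^t\|\Lambda^{1/2}z_0\|.
\end{gathered}\tag{B.10}$$

*Proof.* Use the entrywise $\ell^1$ norm in an eigenbasis of $\Lambda$. For $0\le x\le2-\kappa$, we have $|1-x|\le1-\kappa x/2$. Hence

$$\|z_{t+1}\|_1\le\|z_t\|_1-\tfrac\kappa2\|u_t\|_1+\varepsilon\sqrt{Nk}\,\|u_t\|_1\le\|z_t\|_1-\tfrac\kappa4\|u_t\|_1.$$

Summing, and using $\|u_t\|_1\le2\|z_t\|_1$ for the last term, proves the first bound. The second follows by summing the errors $E_iu_i$, because $\|I-\eta\Lambda\|_{op}\le1$.

For the third, put $H=\eta\Lambda$. The vector $\Lambda^{1/2}z_t$ is multiplied at each step by $I-H-H^{1/2}E_tH^{1/2}$. For unit vectors $y,y'$ in the range of $H$, the Cauchy-Schwarz inequality gives

$$|\langle y,(I-H-H^{1/2}E_tH^{1/2})y'\rangle|\le\langle y,\Gamma y\rangle^{1/2}\langle y',\Gamma y'\rangle^{1/2},$$

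where $\Gamma=|I-H|+\varepsilon H$. On that range, $\Gamma$ has operator norm $\varrho<1$. □

*Proof of theorems 2 and 4.* Work on the event of lemma 2 and equation A.11, which does not involve $T$, $Y$, or $\eta$. Put

$$\Lambda=Z_T^\top Z_T,\qquad z_t=Z_T^+g_0+F(\theta_t)-F(0).$$

The nonzero eigenvalues of $\Lambda$ are those of $\Theta_{TT}$. The columns of $z_0$ lie in its range, and $\|z_0\|=R$. By equation A.8, $Z_Tz_t=\Pi g_t$ and $Z_T^\top g_t=\Lambda z_t$. Gradient descent is therefore the recursion in equation 4.3 with $u_t=-\eta\Lambda z_t$. The recursion in equation B.9 holds with

$$I+E_t=\int_0^1J\big(\theta_t+\tau(\theta_{t+1}-\theta_t)\big)J(\theta_t)^\top\,d\tau.\tag{B.11}$$

Let $s=C_0(1+R)$. Take $p$ to exceed by one both $p_0$ and the exponent in equation A.11. For $d\ge C$, condition 4.5 makes $s$ admissible in lemma 2 and $\varepsilon$ small enough for lemma 3.

Suppose $\|E_t\|_{op}\le\varepsilon$ for $t<t_1$. Lemma 3 gives $\sum_{t\le t_1}\|u_t\|\le s$, so the segment from $\theta_{t_1}$ to $\theta_{t_1+1}$ lies in $\mathcal R(s)$. Lemma 2 and equation A.11 then give $\|E_{t_1}\|_{op}\le\varepsilon$. By induction, the whole path lies in $\mathcal R(s)$ and equation B.10 holds for all $t$.

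Equation 4.6 is the third bound in equation B.10, and equation 4.7 follows from lemma 2. Since $\|J(\theta_t)\|_{op}\le2$, the path has length at most $2C_0R$, so it converges. By equation A.8, $(I-\Pi)(f_T(\theta)-Y)$ does not depend on $\theta$. The limit is therefore a global minimizer.

Summing equation B.9 gives $\sum_{i<t}u_i=z_t-z_0+O(\varepsilon R)$. Hence, uniformly in $t$,

$$\theta_t=-J(0)^\top\big(I-(I-\eta\Lambda)^t\big)z_0+O\big((\varepsilon+\mathcal D)R\big).\tag{B.12}$$

As $\varepsilon+\mathcal D\le3\log^{-p/2}d$, letting $t\to\infty$ gives the lower bound in equation 4.8.

The identities $Z_T^+=Z_T^\top\Theta_{TT}^+$ and $\Lambda Z_T^\top=Z_T^\top\Theta_{TT}$ give

$$f_t-f_t^{\rm ker}=Z\big(z_t-(I-\eta\Lambda)^tz_0\big).$$

Since $\|Zz\|_\Theta=\|z\|$ and $\|Z\|\le C$, equation 4.11 follows from equation B.10.

Finally, let $\eta\to0$ on the same event. The iterates stay in a fixed ball, on which $\nabla\mathcal L$ is Lipschitz. Thus $\theta_{\lfloor t/\eta\rfloor}$ converges to the gradient flow, uniformly on bounded time intervals. All the bounds above, including equation B.12 and the length bound, pass to the limit. □

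*Proof of corollary 1.* By theorem 1, $R\le\|Y\|_{\Theta_{TT}}+\log d$. In case (a), $\|Y\|_{\Theta_{TT}}\le S\lambda_{\min}^{-1/2}$. In case (b), write the teacher, of width $d'$, in the form A.7. We have $\|h^1\|\le2S$. By equation A.6, $\|h^l\|\le C$ implies $\|x^l\|\le C\sqrt{d'}$ and then $\|h^{l+1}\|\le C$. Hence $\|Y\|_{\Theta_{TT}}=\|Z_T^+Z_TF\|\le C$. Condition 4.5 follows in both cases. □

### B.3 Proof of Theorem 3

Let $c_1>0$ be a small constant. If $\mathcal D>c_1\gamma$, there is nothing to prove. Otherwise, equations A.11 and B.11 and the hypothesis on $\gamma$ give $\|E_t\|_{op}\le Cc_1\gamma$ for all $t$. Lemma 3 applies with this error. Therefore $\theta_t$ converges, and

$$\sum_t\|u_t\|\le C_0R,\qquad z_\infty=O(c_1\gamma R),\qquad\sum_tu_t=-z_0+O(c_1\gamma R).$$

Let $\vartheta$ stack the output parameters $\omega^{L+1}+U^{L+1}$ and $\beta^{L+1}+V^{L+1}$. Put $M=[\,d^{-1/2}x^L,\ q_{L+1}\,]$. Then $F=M\vartheta$ and $\vartheta_{t+1}-\vartheta_t=M_t^\top u_t$. Multiplication by $M$ is the output block of $J$, so $\|M_t-M_0\|_{op}\le\mathcal D$.

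By equation A.10, $M_0M_0^\top=\hat K+O(P/\sqrt d)$, where $Z\hat KZ^\top=K^{L+1}$. It follows that

$$(M_\infty-M_0)\vartheta_\infty=z_\infty-z_0-M_0\sum_tM_t^\top u_t=-(I-\hat K)z_0+O(c_1\gamma R).$$

Since $z_0=Z^\top\xi$, we have $\langle z_0,(I-\hat K)z_0\rangle=\gamma R^2$. For small $c_1$, the right side thus has norm at least $\gamma R/2$. With overwhelming probability $\|\vartheta_0\|\le C\sqrt d$, so $\|\vartheta_\infty\|\le C(\sqrt d+R)$. Hence

$$\mathcal D\ge\frac{\gamma R}{2C(\sqrt d+R)},$$

which proves equation 4.9.

Now let $\phi$ be odd and $Q=0$. We show that $\Theta^l\succeq lK^l$, starting from $\Theta^1=K^1$. For $y\in\mathbb R^N$, the function $\psi(h)=\sigma_\omega y^\top A\phi(Z_lh)$ is odd, so $\mathbb E\psi(G)=0$. Equation 3.3, the induction hypothesis, and (F3) give

$$y^\top\Theta^{l+1}y\ge\mathbb E\psi^2+l\,\mathbb E\|\nabla\psi\|^2\ge(l+1)\mathbb E\psi^2=(l+1)y^\top K^{l+1}y.$$

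Thus $\gamma\ge L/(L+1)$. □
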